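# An approximate Hahn-Banach-Lagrange theorem for operators and the range spaces in which it holds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The approximate Hahn-Banach-Lagrange theorem of Dinh and Mo concerns scalar functions. It produces multipliers $y_i^*\le\gamma_iS$ with $\gamma_i\to1$. We extend it to extended-valued sublinear operators $S$ with closed epigraph, taking values in a locally convex space $Z$ ordered by a closed pointed cone. The numbers $\gamma_i$ become positive operators $\Gamma_i$ that tend pointwise to the identity, and no qualification condition is needed. The extended theorem holds if and only if every positive continuous finite-rank operator on $Z$ has nonnegative trace. For a Banach space with a closed normal generating cone, this is the Riesz interpolation property, so all Banach lattices are covered. For such ordered Banach spaces and continuous finite-valued $S$, we also determine when $\Gamma_i$ can always be taken to be the identity. On separable domains the condition is again interpolation. On arbitrary Banach domains it is that $Z$ be a Dedekind complete vector lattice. The proof also shows that a Banach lattice is Dedekind complete as soon as every continuous sublinear operator from a Banach space into it has a linear minorant.

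## 1. INTRODUCTION AND PRELIMINARY

The Hahn-Banach-Lagrange theorem of Simons [17] replaces a finite sublinear function $S$, in an inequality $f+S\circ g\ge b$, by one of its linear minorants. If $S$ takes the value $+\infty$, a qualification condition is needed [6]. Dinh and Mo [7, Theorem 3.1] dispensed with that condition by using a net of multipliers. A related approximate extension theorem appears in [5]. These results are scalar.

For operators, the exact Hahn-Banach theorem holds when the range is a Dedekind complete vector lattice (Kantorovich, see [11]). The least upper bound property is also necessary for it [3, 18], and for related Farkas and Kuhn-Tucker statements [16]. Thus the exact theory excludes even $C[0,1]$. Approximation does not remove every obstruction: van Dobben de Bruyn [8] showed that approximate extension of positive operators fails for finite-dimensional ranges ordered by a non-simplicial polyhedral cone. This leads to the question of which ranges admit the theorem of Dinh and Mo.

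We answer this question as follows.

- Theorem 3.1 extends [7, Theorem 3.1] to operators with closed epigraph whose range has the *trace property* defined below. No order completeness is assumed. Its multiplier statement also drops the closedness assumptions of [7] on $f$, $g$ and the constraint set.
- Theorem 4.1 shows that the trace property is necessary. For ordered Banach spaces it is the interpolation property.
- In the scalar case one can divide by $\gamma_i$. Theorems 5.1 and 5.2 determine when the corresponding operators can be removed, for continuous finite-valued $S$ with values in an ordered Banach space. Theorem 5.2 obtains Dedekind completeness from *approximate* dominated extension, whereas [3, 18] assume exact extension. For lattices it requires only the existence of linear minorants.

Several earlier results are close to parts of this work. In finite dimensions, the trace property is a known characterization of simplicial cones (see [9]), and the tensor characterization of Choquet simplices in [15] is of the same nature. Sufficient conditions for the existence of linear minorants were given by Fel'dman [10] and Borwein [4]. Linke studied sublinear operators into spaces of continuous functions and Lindenstrauss spaces. He obtained minorants on separable domains by selection methods [12], and examples without minorants [13]. To our knowledge, the characterizations in Theorems 4.1, 5.1 and 5.2 are new in the generality stated.

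Throughout, $X,Y,Z,W$ are real locally convex Hausdorff spaces. The space $Z$ is ordered by a closed convex cone $P$ with $P\cap(-P)=\{0\}$. The dual cone of a cone $G$ is $G^+$. Thus $P^+$ determines the order of $Z$ and separates its points. Finite-rank operators are always continuous, and $z^*\otimes p$ is the operator $z\mapsto z^*(z)p$, whose trace is $z^*(p)$.

We say that $Z$ has the **trace property** if $\operatorname{tr}R\ge0$ for every finite-rank $R:Z\to Z$ with $R(P)\subset P$. It has the **interpolation property** if, for all nonempty finite sets $A\le B$, there is $m$ with $A\le m\le B$. Inequalities between sets are meant for all their elements.

For a net $(v_i)$ in $Z$, we write $v_i\gtrsim v$ if, for every neighborhood $U$ of $0$, eventually $v_i-v\in P+U$. When $Z=\mathbb R$, this means $\liminf v_i\ge v$. Since $P$ is closed,
$$v_i\gtrsim v,\quad v_i\le w_i,\quad w_i\to w\quad\Longrightarrow\quad w\ge v. \tag{1.1}$$

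An **ordered Banach space** will mean a Banach space whose cone is closed, normal and generating. There is then a constant $M$ with the following properties (see [1]): $\pm z\le d$ implies $\|z\|\le M\|d\|$, and each $z$ admits $d\in P$ with $\pm z\le d$ and $\|d\|\le M\|z\|$. In such a space, $v_i\gtrsim v$ means that $v_i\ge v-d_i$ for some $d_i\in P$ with $d_i\to0$.

Put $Z^\bullet=Z\cup\{\infty\}$, where $\infty$ is the greatest element, and $Y^\bullet=Y\cup\{\infty\}$. Domains, epigraphs and convexity have their usual meanings. A map $S:Y\to Z^\bullet$ is *sublinear* if it is subadditive and positively homogeneous and $S(0)=0$. We set $S(\infty)=\infty$. A map $g:X\to Y^\bullet$ is *$S$-convex* if $\operatorname{dom}g$ is convex and
$$S\big(g(\mu x_1+(1-\mu)x_2)-\mu g(x_1)-(1-\mu)g(x_2)\big)\le0$$
for $x_1,x_2\in\operatorname{dom}g$ and $0<\mu<1$. An inequality whose right-hand side is a composite, such as $\Gamma\circ S$ or $T\circ g$ with $\Gamma,T$ linear, is required only on the domain of the inner map.

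A net $(T_i,\Gamma_i)$ of continuous linear operators $T_i:Y\to Z$ and $\Gamma_i:Z\to Z$ is **$S$-admissible** if
$$\Gamma_i(P)\subset P,\qquad T_i\le\Gamma_i\circ S,\qquad \Gamma_iz\to z\quad\forall z\in Z.$$

Section 2 contains an asymptotic Farkas lemma for operators. Section 3 derives the approximate Hahn-Banach-Lagrange theorem, with its extension and sandwich forms. Section 4 proves that each of these statements is equivalent to the trace property. Section 5 treats the removal of $\Gamma_i$.

## 2. ASYMPTOTIC FARKAS LEMMA FOR OPERATORS

### The trace property

**Lemma 2.1.** *The space $Z$ has the trace property if and only if its identity is a pointwise limit of a net of finite sums $\sum_jz_j^*\otimes p_j$ with $z_j^*\in P^+$ and $p_j\in P$.*

*Proof.* These sums form a convex cone $\mathcal C$. The linear functionals on the space of operators that are continuous for pointwise convergence have the form
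$$\Gamma\mapsto\sum_{k=1}^n\varphi_k(\Gamma z_k)=\operatorname{tr}(R\Gamma),\qquad R=\sum_{k=1}^n\varphi_k\otimes z_k,\quad \varphi_k\in Z^*.$$
The value of this functional at $z^*\otimes p$ is $z^*(Rp)$. It is therefore nonnegative on $\mathcal C$ exactly when $R(P)\subset P$. Its value at the identity is $\operatorname{tr}R$. The bipolar theorem gives the result. ∎

**Proposition 2.1.** *If $Z=P-P$ and $Z$ has the interpolation property, then $Z$ has the trace property.*

*Proof.* We first show that a positive linear map $B:L\to Z$ on a subspace $L\subset\mathbb R^n$ has a positive extension to $\mathbb R^n$. Let $v\notin L$. The polyhedral cone $(L+\mathbb Rv)\cap\mathbb R^n_+$ has finitely many generators, of the forms $w$, $w'+v$ and $w''-v$ with $w,w',w''\in L$. Since $w'+w''\ge0$, we have $-Bw'\le Bw''$. Choose $Bv$ between these two finite families. If one family is empty, use instead that $Z$ is directed. This extends $B$ positively by one dimension, and we repeat the step.

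Let $R\ne0$ be positive and of finite rank. Its range lies in a subspace $E$ spanned by finitely many elements of $P$. The cone $K=P\cap E$ is closed and pointed and has an interior point $u$ relative to $E$. Choose $\chi\in E^*$ strictly positive on $K\setminus\{0\}$. The set $K_1=K\cap\{\chi=1\}$ is compact. For $\varepsilon>0$, put
$$R_\varepsilon=R+\varepsilon(\chi\circ R)\otimes u.$$

The compact set $K_1+\varepsilon u$ lies in the interior of $K$, so finitely many cubes contained in $K$ cover it. Their vertices generate a polyhedral cone $K_0$ with $R_\varepsilon(P)\subset K_0\subset K$. Write $K_0=A^{-1}(\mathbb R^n_+)$, where $A:E\to\mathbb R^n$ is linear. As $K_0$ is pointed, $A$ is injective.

Extend the positive map $A^{-1}:A(E)\to Z$ to a positive map $B:\mathbb R^n\to Z$. The matrix $AR_\varepsilon B$ has nonnegative entries, so
$$\operatorname{tr}R_\varepsilon=\operatorname{tr}(BAR_\varepsilon)=\operatorname{tr}(AR_\varepsilon B)\ge0.$$
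Let $\varepsilon\to0$. ∎

In particular, $Z$ has the trace property whenever it is a vector lattice. So does $C^k[0,1]$ with the pointwise order, by Lemma 2.1 applied to the Bernstein operators.

### The Farkas lemma

**Theorem 2.1.** *Let $Z$ have the trace property. Let $G\subset W$ be a closed convex cone and $H\subset W\times Z$ a nonempty convex set. The following statements are equivalent:*

(a) *$(w,z)\in H,\ w\in G\ \Rightarrow\ z\ge0$;*

(b) *there is a net of finite-rank operators $B_i:W\to Z$ such that $B_i(G)\subset P$, $z-B_iw\gtrsim0$ for all $(w,z)\in H$, and $B_iw\to z$ for all $(w,z)\in H\cap(-H)$.*

*Proof.* [(b) ⇒ (a)] If $w\in G$, then $z-B_iw\le z$. Apply (1.1).

[(a) ⇒ (b)] Fix a nonempty finite set $H_0=\{(w_k,z_k):k\le n\}\subset H$ and an absolutely convex neighborhood $U$ of $0$ in $Z$. We claim that, for $z^*\in P^+$ and $\varepsilon>0$, some $\ell\in G^+$ satisfies
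$$\ell(w_k)<z^*(z_k)+\varepsilon\qquad(k\le n). \tag{2.1}$$
Otherwise the convex set $\{(\ell(w_k)-z^*(z_k)-\varepsilon)_k:\ell\in G^+\}$ misses the open negative orthant of $\mathbb R^n$. Separation then gives a convex combination $(w,z)$ of $H_0$ such that
$$\ell(w)\ge z^*(z)+\varepsilon\qquad\forall\ell\in G^+.$$
Since $G^+$ is a cone, $\ell(w)\ge0$ for all $\ell\in G^+$. Hence $w\in G$, and (a) gives $z\ge0$. Taking $\ell=0$ yields a contradiction.

By Lemma 2.1, choose $\Gamma=\sum_jz_j^*\otimes p_j$, with $z_j^*\in P^+$ and $p_j\in P$, such that $z_k-\Gamma z_k\in U/2$ for all $k$. Choose $\varepsilon>0$ such that $\sum_js_jp_j\in U/2$ whenever all $|s_j|\le\varepsilon$. Let $\ell_j$ satisfy (2.1) for $z_j^*$, and put $B=\sum_j\ell_j\otimes p_j$. Then $B(G)\subset P$ and
$$\Gamma z_k-Bw_k=\sum_jt_{jk}p_j,\qquad t_{jk}:=z_j^*(z_k)-\ell_j(w_k)>-\varepsilon.$$
Thus $z_k-Bw_k\in P+U$. If $-(w_k,z_k)\in H_0$ as well, then $|t_{jk}|<\varepsilon$, and so $z_k-Bw_k\in U$. Indexing these operators by the pairs $(H_0,U)$ gives the net. ∎

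## 3. APPROXIMATE HAHN-BANACH-LAGRANGE THEOREM FOR OPERATORS

**Theorem 3.1 [Approximate Hahn-Banach-Lagrange theorem].** *Let $Z$ have the trace property, and let $S:Y\to Z^\bullet$ be sublinear with closed epigraph. Let $C\subset X$ and $f:X\to Z^\bullet$ be convex, let $g:X\to Y^\bullet$ be $S$-convex, and let $b\in Z$. Put $D=C\cap\operatorname{dom}f\cap\operatorname{dom}g$. The following statements are equivalent:*

(i) *$f(x)+S(g(x))\ge b$ for all $x\in C$;*

(ii) *there is an $S$-admissible net $(T_i,\Gamma_i)$ such that*
$$f(x)+T_ig(x)\gtrsim b\qquad\forall x\in D.$$

*Suppose in addition that $g(x_0)\in\operatorname{dom}S$ for some $x_0\in D$, and that $C$, $\operatorname{epi}f$ and*
$$\{(x,y,z)\in X\times Y\times Z:S(g(x)-y)\le z\} \tag{3.1}$$
*are closed. Then these statements are also equivalent to:*

(iii) *there are a net as in* (ii)*, positive continuous linear operators $\Lambda_i:Z\to Z$ tending pointwise to the identity, and continuous affine maps $A_{1i},A_{2i},A_{3i}:X\to Z$ such that*
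$$A_{1i}\le\Lambda_i\circ f,\qquad A_{2i}\le T_i\circ g,\qquad A_{3i}\le0\ \text{ on }C,$$
$$A_{1i}(x)+A_{2i}(x)+A_{3i}(x)\to b\qquad\forall x\in X.$$

*All the operators in* (ii) *and* (iii) *can be chosen of finite rank.*

*Proof.* The implication (iii) ⇒ (ii) is immediate.

[(ii) ⇒ (i)] Only points $x\in D$ with $g(x)\in\operatorname{dom}S$ need to be considered. For these,
$$f(x)+T_ig(x)\le f(x)+\Gamma_iS(g(x))\to f(x)+S(g(x)),$$
and (1.1) applies.

[(i) ⇒ (ii)] Let $K\subset Y\times Z$ be the convex cone generated by $0$ and the points $(g(x),f(x)-b)$, $x\in D$. Then
$$S(y)+v\ge0\qquad\forall(y,v)\in K. \tag{3.2}$$
By homogeneity, it suffices to check this for a convex combination $(y,v)=\sum\mu_k(g(x_k),f(x_k)-b)$. Put $x=\sum\mu_kx_k\in D$. Since $\{S\le0\}$ is a convex cone, $S$-convexity and induction give $S(g(x)-y)\le0$. Hence $S(g(x))\le S(y)$. Also $f(x)-b\le v$, so (i) gives (3.2).

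Apply Theorem 2.1 with $W=Y\times Z$, $G=\operatorname{epi}S$ and
$$H=\{((y,z),z+v):(y,v)\in K,\ z\in Z\}.$$
Condition (a) follows from (3.2). Write $B_i(y,z)=\Gamma_iz-T_iy$. Positivity on $G$ gives $\Gamma_i(P)\subset P$ and $T_i\le\Gamma_i\circ S$. Since $((0,z),z)\in H\cap(-H)$, we have $\Gamma_iz\to z$. The points $((g(x),0),f(x)-b)\in H$ give the remaining assertion of (ii).

[(i) ⇒ (iii)] Let $Q_1=\operatorname{epi}f$, let $Q_2$ be the set (3.1), and let $Q_3=C$. These sets are nonempty, closed and convex. Let $G_k$ be the closure of $\{(tq,t):t>0,\ q\in Q_k\}$. If $(q,t)\in G_k$, then either $t>0$ and $q/t\in Q_k$, or $t=0$ and $q$ is a recession direction of $Q_k$.

Put $G=G_1\times G_2\times G_3$ and
$$w(x,z_1,z_2,t)=\big((x,z_1,t),(x,0,z_2,t),(x,t)\big).$$
Let $H$ be the linear space of all pairs $\big(w(x,z_1,z_2,t),\,z_1+z_2-tb\big)$.

To verify (a), suppose $w(x,z_1,z_2,t)\in G$. If $t>0$, apply (i) at $x/t$. If $t=0$, apply (i) at $x_0+nx$ to get
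$$f(x_0)+S(g(x_0))+n(z_1+z_2)\ge b\qquad(n\in\mathbb N).$$
Dividing by $n$ and passing to the limit gives $z_1+z_2\ge0$.

Take $(B_i)$ from Theorem 2.1. Its restriction to the $k$-th factor is positive on $G_k$. At $t=1$, write the three restrictions as
$$\Lambda_iz-A_{1i}(x),\qquad \Gamma_iz+T_iy-A_{2i}(x),\qquad -A_{3i}(x).$$
The first is nonnegative on $\operatorname{epi}f$, so $\Lambda_i$ is positive and $A_{1i}\le\Lambda_i\circ f$. The third gives $A_{3i}\le0$ on $C$.

For $x\in\operatorname{dom}g$, $(y,z)\in\operatorname{epi}S$ and $n\ge0$, the point $(x,g(x)-ny,nz)$ lies in $Q_2$. Taking $n=0$ gives $A_{2i}\le T_i\circ g$. Letting $n\to\infty$ gives $T_iy\le\Gamma_iz$. Thus $\Gamma_i$ is positive and $T_i\le\Gamma_i\circ S$.

Since $H=-H$, we have $B_iw(x,z_1,z_2,t)\to z_1+z_2-tb$. Therefore $\Lambda_iz\to z$, $\Gamma_iz\to z$ and $\sum_kA_{ki}(x)\to b$. Finally, for $x\in D$,
$$f(x)+T_ig(x)\ge f(x)-\Lambda_if(x)+\sum_kA_{ki}(x)\to b,$$
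so the net satisfies (ii). ∎

**Remark 3.1.** The case $Z=\mathbb R$ contains [7, Theorem 3.1]. Under the assumptions of that theorem, let $b=\inf_C(f+S\circ g)\in\mathbb R$. In (iii), pass to a tail on which $\Lambda_i,\Gamma_i>0$, and divide all the maps by $\Lambda_i$. Write the resulting maps as $y_i^*$, $\gamma_i$ and $x_{ki}^*+c_{ki}$. Then $y_i^*\le\gamma_iS$, $\gamma_i\to1$, $\sum_kx_{ki}^*\to0$ weak$^*$, and $\sum_kc_{ki}\to b$. With $i_C$ the indicator function of $C$, put
$$\theta_i=-f^*(x_{1i}^*)-(y_i^*\circ g)^*(x_{2i}^*)-i_C^*(x_{3i}^*).$$
We have $\theta_i\ge\sum_kc_{ki}$. Together with the Fenchel-Young inequality, this gives
$$b\le\liminf_i\theta_i\le\inf_{x\in C}\big[f(x)+\liminf_i(y_i^*\circ g)(x)\big]\le\inf_C(f+S\circ g)=b.$$
These are the equalities asserted in [7].

**Remark 3.2.** If $Z\ne\{0\}$, closedness of $\operatorname{epi}S$ is necessary for (i) ⇒ (ii) to hold for all $C,f,g,b$. Indeed, let $(y,z)\in\operatorname{cl}\operatorname{epi}S$, and let $v\in Z$ satisfy $v\le S(y)$. Take $g\equiv y$, $f\equiv0$ and $b=v$. Continuity gives $T_iy\le\Gamma_iz$, so $v\le z$ by (1.1). This cannot hold for all $v\in Z$. Hence $S(y)$ is finite and $S(y)\le z$.

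In the next two corollaries, $Z$ has the trace property and $S:Y\to Z^\bullet$ is sublinear with closed epigraph.

**Corollary 3.1 [Approximate Hahn-Banach theorem].** *Let $F$ be a subspace of $Y$, and let $\phi:F\to Z$ be linear with $\phi\le S$ on $F$. There is an $S$-admissible net with $T_iy\to\phi(y)$ for all $y\in F$.*

*Proof.* Apply Theorem 2.1 to $G=\operatorname{epi}S$ and the linear space $H=\{((y,z),z-\phi(y)):y\in F,\ z\in Z\}$. Write $B_i(y,z)=\Gamma_iz-T_iy$. ∎

**Corollary 3.2 [Approximate sandwich theorem].** *Let $f:Y\to Z^\bullet$ be convex with $f+S\ge0$. There is an $S$-admissible net with $T_iy\gtrsim-f(y)$ for all $y\in\operatorname{dom}f$.*

*Proof.* In Theorem 3.1, take $C=X=Y$, $g(y)=y$ and $b=0$. ∎

**Example 3.1.** Approximation is needed even for continuous $S$ on $\mathbb R^2$. Let $Z=C[-1,1]$, $S(s,t)(\omega)=(s\omega+t)^+$ and $\phi(s,0)(\omega)=s\omega^+$. Then $\phi\le S$ on $\mathbb R\times\{0\}$. For an exact dominated extension $T$, the continuous function $T(0,1)$ would equal $1$ on $(0,1]$ and $0$ on $[-1,0)$, which is impossible.

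## 4. THE EQUIVALENCE OF THE APPROXIMATE THEOREMS AND THE TRACE PROPERTY

We say that one of the preceding results *holds for $Z$* if its conclusion is true for all data satisfying its hypotheses other than the trace property.

**Theorem 4.1.** *The following statements are equivalent:*

(a) *$Z$ has the trace property;*

(b) *Theorem 2.1 holds for $Z$;*

(c) *Theorem 3.1 holds for $Z$;*

(d) *Corollary 3.1 holds for $Z$;*

(e) *Corollary 3.2 holds for $Z$.*

*If $Z$ is an ordered Banach space, they are also equivalent to each of the following:*

(f) *Corollary 3.1 holds for all continuous sublinear $S:\mathbb R^3\to Z$;*

(g) *$Z$ has the interpolation property.*

*Proof.* The preceding proofs give (a) ⇒ (b) ⇒ (c) ⇒ (e) and (b) ⇒ (d) ⇒ (f). For ordered Banach spaces, Proposition 2.1 gives (g) ⇒ (a).

[(d) or (e) ⇒ (a)] Give $Y=\mathbb R^{P^+}$ the product topology and its usual positive cone $Y_+$. Define the injection $J:Z\to Y$ by $Jz=(z^*(z))_{z^*\in P^+}$. Let $S$ equal $0$ on $-Y_+$ and $\infty$ elsewhere. Its epigraph $(-Y_+)\times P$ is closed, and $\phi=J^{-1}$ satisfies $\phi\le S$ on $F=J(Z)$.

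Apply (d), or apply (e) with $f=-\phi$ on $F$ and $f=\infty$ elsewhere. Using both $z$ and $-z$, we obtain positive continuous operators $T_i:Y\to Z$ such that
$$z^*(T_iJz)\to z^*(z)\qquad(z\in Z,\ z^*\in P^+). \tag{4.1}$$

Let $R$ be positive and of finite rank, with range $E$. Being continuous and of finite rank, $RT_i$ depends on only finitely many coordinates $z_j^*$. Let $\delta_j\in Y_+$ be the corresponding unit vectors. Then
$$RT_iJ=\sum_jz_j^*\otimes RT_i\delta_j,\qquad\text{so}\qquad\operatorname{tr}(RT_iJ)\ge0.$$
For $z^*\in P^+$, apply (4.1) to $z^*\circ R\in P^+$. The restrictions of $P^+$ to $E$ span $E^*$, so $RT_iJz\to Rz$ in $E$. The traces can be computed on $E$. Hence $\operatorname{tr}R=\lim_i\operatorname{tr}(RT_iJ)\ge0$.

[(f) ⇒ (g)] Let $a_1,a_2\le b_1,b_2$. Put
$$v_1=(1,0,1),\quad v_2=(-1,0,1),\quad v_3=(0,1,-1),\quad v_4=(0,-1,-1),$$
and $(c_1,c_2,c_3,c_4)=(b_1,b_2,-a_1,-a_2)$. Up to a factor, the only linear relation among the $v_k$ is $\sum v_k=0$. Also $\sum c_k\ge0$. Therefore
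$$S\Big(\sum t_kv_k\Big)=\sum t_kc_k-\big(\min_kt_k\big)\sum c_k$$
defines a continuous sublinear operator with $S(v_k)=c_k$.

A nonzero point of $F=\mathbb R^2\times\{0\}$ has a representation with $\min t_k=0$ and $t_1+t_2=t_3+t_4=s>0$. The value of $S$ there is
$$s^{-1}\sum_{j,k=1}^2t_jt_{k+2}(b_j-a_k)\ge0.$$
Apply (f) to $\phi=0$ on $F$, and put $m_i=T_i(0,0,1)$. The inequalities $T_iv_k\le\Gamma_ic_k$ give $b_j-m_i\gtrsim0$ and $m_i\gtrsim a_j$ for $j=1,2$. Thus, for nonempty sets $A\le B$ with at most two elements each,
$$\forall\varepsilon>0\ \ \exists m\in Z,\ d\in P:\qquad\|d\|<\varepsilon,\quad A-d\le m\le B+d. \tag{4.2}$$

This extends to all nonempty finite sets. First keep $|A|\le2$ and induct on $|B|$. If $(m,d)$ serves $(A,B)$ and $b\ge A$ is a new point, apply (4.2) to $(A-d,\{m,b\})$. Then induct on $|A|$ in the same way, using $(\{m,a\},B+d)$.

We finish by a standard iteration (compare [2]). Choose $(m_0,d_0)$ as in (4.2). Given $(m_k,d_k)$, apply (4.2) to
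$$A\cup\{m_k-d_k\}\le B\cup\{m_k+d_k\}$$
to obtain $(m_{k+1},d_{k+1})$ with $\|d_{k+1}\|<2^{-k}$. Since $\pm(m_{k+1}-m_k)\le d_k+d_{k+1}$, the sequence $(m_k)$ converges. Its limit lies between $A$ and $B$. ∎

## 5. MULTIPLIERS DOMINATED BY $S$ ITSELF

In this section $Z$ is an ordered Banach space. We ask when one can take $\Gamma_i=\mathrm{id}$, so that $T_i\le S$. The operators $T_i$ are no longer required to have finite rank.

**Example 5.1.** For extended-valued $S$, this can fail even if $Y$ is separable and $Z$ is Dedekind complete. Let $Y=\ell_2$ and $Z=\ell_\infty$. Put
$$S(y)_n=\sum_kk|y_k|+2ny_n$$
if the series converges, and $S(y)=\infty$ otherwise. The displayed functions are sublinear and lower semicontinuous, so Theorem 3.1 applies to $S$. However, if $T\le S$ is linear and $\delta_n$ is the $n$-th unit vector, then $(T(-\delta_n))_n\le-n$. Thus $S$ has no continuous linear minorant.

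We therefore consider continuous $S:Y\to Z$. By normality, every linear $T\le S$ is then continuous, because $-S(-y)\le Ty\le S(y)$.

**Theorem 5.1.** *An ordered Banach space $Z$ has the interpolation property if and only if, for every separable normed space $Y$ and every continuous sublinear $S:Y\to Z$, the implication* (i) ⇒ (ii) *of Theorem 3.1 holds with $\Gamma_i=\mathrm{id}$.*

*Proof.* Suppose the implication holds. Apply it with $C=F$, $g(y)=y$, $f=-\phi$ on $F$ and $b=0$. It gives $\pm(T_iy-\phi(y))\gtrsim0$ on $F$, and normality gives $T_iy\to\phi(y)$. So Theorem 4.1(f) holds, and $Z$ has interpolation.

Conversely, assume interpolation, so that Theorem 3.1 is available. We use successive corrections, as in the proof of Michael's selection theorem [14].

*Step 1.* Let $E$ be a finite-dimensional normed space and $V:E\to Z$ a sublinear map. Let $L_i:E\to Z$ be linear, with $V(y)-L_iy\gtrsim0$ for each $y$. We claim that, for each $\varepsilon>0$ and all sufficiently large $i$, there is $d\in P$ with
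$$\|d\|<\varepsilon,\qquad L_iy\le V(y)+\|y\|d\quad\forall y\in E.$$

Choose finitely many points $v_k$ whose convex hull contains the unit ball, and $u\in P$ above all $V(v_k)$. Let $N$ be a finite $\eta$-net of the unit sphere. There are $d_i\in P$ with $d_i\to0$ and $L_i\le V+d_i$ on $N\cup\{v_k\}_k$. For a unit vector $y$, take $y'\in N$ within distance $\eta$. Then
$$L_iy\le V(y')+d_i+\eta(u+d_i)\le V(y)+2\eta u+(1+\eta)d_i.$$
Taking $\eta$ small proves the claim.

*Step 2.* Let $E\subset E'\subset Y$ be finite-dimensional. Suppose that $L:E\to Z$ is linear and $L\le S+\|\cdot\|d$ on $E$, where $d\in P$. Apply Theorem 3.1 with $C=E$, $g(y)=y$, $f(y)=\|y\|d-Ly$ on $E$, and $b=0$. Apply Step 1 to $T_i$ and $S$ on $E'$, and to $L-T_i$ and $\|\cdot\|d$ on $E$. We obtain a linear $L':E'\to Z$ and an arbitrarily small $d'\in P$ such that
$$L'\le S+\|\cdot\|d'\ \text{ on }E',\qquad L-L'\le\|\cdot\|(d+d')\ \text{ on }E.$$
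In particular, $\|L-L'|_E\|\le M(\|d\|+\|d'\|)$.

*Step 3.* Assume (i). Fix $x_1,\dots,x_r\in D$ and $\varepsilon>0$. Choose finite-dimensional spaces $E_0\subset E_1\subset\cdots$ with dense union in $Y$ and with all $g(x_k)\in E_0$. Theorem 3.1 and Step 1 give $L_0:E_0\to Z$ and $d_0\in P$ such that
$$\|d_0\|<\varepsilon,\qquad L_0\le S+\|\cdot\|d_0,\qquad\operatorname{dist}\big(f(x_k)+L_0g(x_k)-b,\,P\big)<\varepsilon.$$
Repeated use of Step 2 gives maps $L_n:E_n\to Z$ with errors $\|d_n\|<2^{-n}\varepsilon$. They converge pointwise on $\bigcup E_n$ to a linear minorant of $S$. This minorant extends continuously to an operator $T\le S$ on $Y$, and $\|T|_{E_0}-L_0\|\le3M\varepsilon$. Hence
$$\operatorname{dist}\big(f(x_k)+Tg(x_k)-b,\,P\big)\le\varepsilon\big(1+3M\|g(x_k)\|\big).$$
Index these operators by the finite subsets of $D$ and by $\varepsilon$. ∎

Without separability, approximation gives no additional ranges beyond those of the exact theorem.

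**Theorem 5.2.** *Let $Z$ be an ordered Banach space. Below, $S$ ranges over all continuous sublinear operators from arbitrary Banach spaces into $Z$. The following statements are equivalent:*

(a) *$Z$ is a Dedekind complete vector lattice;*

(b) *whenever* (i) *of Theorem 3.1 holds, a single linear $T\le S$ satisfies $f+T\circ g\ge b$ on $D$;*

(c) *the implication* (i) ⇒ (ii) *of Theorem 3.1 holds with $\Gamma_i=\mathrm{id}$;*

(d) *Corollary 3.1 holds with $\Gamma_i=\mathrm{id}$.*

*They imply the next statement, and are equivalent to it if $Z$ is a vector lattice:*

(e) *every such $S$ has a linear minorant.*

The proof requires a construction of sublinear operators from chains, and three lemmas.

### Sublinear operators associated with chains

Let $\kappa$ be an infinite cardinal. A family $(\pi_\alpha)_{\alpha<\kappa}$ of real sublinear functions on a vector space is a **scale with limit $\pi$** if, for each vector $v$:

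- the function $\alpha\mapsto\pi_\alpha(v)$ is nondecreasing;
- there is a finite set $\Delta(v)\subset\kappa$ such that $\pi_\alpha(v)$ depends only on $\{\beta\in\Delta(v):\beta<\alpha\}$, and equals $\pi(v)$ when this set is all of $\Delta(v)$.

Given a scale and a nondecreasing family $(z_\alpha)_{\alpha<\kappa}$ in $P$, define
$$\Phi(v)=\sum_{\beta<\kappa}\big(\pi_{\beta+1}(v)-\pi_\beta(v)\big)z_\beta.$$
Only indices in $\Delta(v)$ contribute. The coefficients with $\beta\ge\alpha$ add up to $\pi(v)-\pi_\alpha(v)$, so
$$\Phi(v)\ge\big(\pi(v)-\pi_\alpha(v)\big)z_\alpha\ge0\qquad(\alpha<\kappa). \tag{5.1}$$
If $\Delta(v)\subset\{\alpha_1<\dots<\alpha_n\}$, summation by parts gives
$$-\Phi(v)=\pi_{\alpha_1}(v)z_{\alpha_1}+\sum_{j=2}^n\pi_{\alpha_j}(v)(z_{\alpha_j}-z_{\alpha_{j-1}})-\pi(v)z_{\alpha_n}. \tag{5.2}$$
The same indices can be used for any finite collection of vectors. Every term except the last is a real sublinear function times an element of $P$.

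We need two particular scales. Let $\Omega=I^\kappa\times\Theta$, where $I$ and $\Theta$ are nonempty sets. Let $c_{00}(\Omega)$ be the space of finitely supported real functions, with unit vectors $\delta_\omega$. Call $(\sigma,\tau)$ and $(\sigma',\tau')$ *$\alpha$-equivalent* if $\tau=\tau'$ and $\sigma|_\alpha=\sigma'|_\alpha$. Put
$$q(y)=\sum_\omega y_\omega^+,\qquad q_\alpha(y)=\sum_{Q}\max_{\omega\in Q}y_\omega^+,\qquad\tilde q_\alpha(y)=\sum_\omega y_\omega+q_\alpha(-y),$$
where $Q$ runs over the $\alpha$-equivalence classes.

Both $(q_\alpha)$ and $(\tilde q_\alpha)$ are scales with limit $q$. Indeed, the partitions become finer as $\alpha$ increases. For $\Delta(y)$ one takes the first coordinates of disagreement of the pairs of distinct points in the support of $y$ that have the same $\tau$. If $y$ is the sum of $n\ge1$ distinct unit vectors from one $\alpha$-class, then
$$q(y)=n,\qquad q_\alpha(y)=1,\qquad q(-y)=0,\qquad\tilde q_\alpha(-y)=1-n. \tag{5.3}$$

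Each sublinear operator $S$ constructed below satisfies $S(v)\le\|v\|_1w$ for some $w\in P$. Then $\pm(S(v)-S(v'))\le\|v-v'\|_1w$. So $S$ extends to a continuous sublinear operator on the $\ell_1$-completion, and statements (d) and (e) can be applied to it.

The first lemma is a diagonal argument on a tree, of the kind used in the simplest form of Shelah's black box.

**Lemma 5.1.** *Let $\chi:I^\kappa\to L$ be a map, where $|I|>\max\{|L|,\aleph_0\}$. There is $m\in L$ such that, for every $\alpha<\kappa$, infinitely many elements of $\chi^{-1}(m)$ have a common restriction to $\alpha$.*

We call such a value $m$ *persistent*.

*Proof.* Suppose not. For each $m\in L$, choose $\alpha(m)<\kappa$ such that every element of $I^{\alpha(m)}$ has only finitely many extensions in $\chi^{-1}(m)$. Define $\sigma\in I^\kappa$ recursively. Given $\sigma|_\alpha$, the set
$$B_\alpha=\{\sigma'\in I^\kappa:\sigma'|_\alpha=\sigma|_\alpha,\ \alpha(\chi(\sigma'))=\alpha\}$$
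has cardinality at most $\max\{|L|,\aleph_0\}$. Choose $\sigma(\alpha)$ different from $\sigma'(\alpha)$ for all $\sigma'\in B_\alpha$. The completed $\sigma$ belongs to $B_\alpha$ for $\alpha=\alpha(\chi(\sigma))$, which contradicts this choice. ∎

**Lemma 5.2.** *Assume* (e) *of Theorem 5.2. If $A,B\subset Z$ are nonempty chains with $A\le B$, there is $m\in Z$ with $A\le m\le B$.*

*Proof.* Choose a nondecreasing cofinal family $(a_\alpha)_{\alpha<\kappa}$ in $A$ and a nonincreasing coinitial family $(b_\beta)_{\beta<\lambda}$ in $B$. Here $\kappa,\lambda$ are infinite cardinals, and constant families are allowed. After a translation, $a_0=0$. Put $u=b_0$.

Choose sets $I,J$ with
$$|I|>\max\{|Z|,\aleph_0\},\qquad|J|>\max\{|Z^{I^\kappa}|,\aleph_0\},$$
and let $\Omega=I^\kappa\times J^\lambda$. Let $\Phi$ be associated with the scale $(\tilde q_\alpha)$ and the family $(a_\alpha)$. Define $(q'_\beta)_{\beta<\lambda}$ like $(q_\alpha)$, with the two factors interchanged. Let $\Phi'$ be associated with $(q'_\beta)$ and $(u-b_\beta)$. Set
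$$S(y)=q(y)u-\Phi(y)-\Phi'(y).$$

Expand $\Phi$ and $\Phi'$ by (5.2) on a finite collection of vectors. Their last terms combine with $q(y)u$ to give $q(y)(b_\beta-a_\alpha)$ for some $\alpha,\beta$, and $b_\beta-a_\alpha\in P$. Hence $S$ is sublinear. Also $S(y)\le\|y\|_1u$, so (e) gives a linear $T\le S$.

Apply Lemma 5.1 to the map $\tau\mapsto(T\delta_{(\sigma,\tau)})_{\sigma}$ from $J^\lambda$ to $Z^{I^\kappa}$, and let $\varphi:I^\kappa\to Z$ be a persistent value. Apply the lemma again to get a persistent value $m$ of $\varphi$.

Fix $\alpha$ and $n$. Take a point $\tau$ that is mapped to $\varphi$. Take distinct $\sigma_1,\dots,\sigma_n\in\varphi^{-1}(m)$ with a common restriction to $\alpha$. Evaluating $T\le S$ at $-\sum_j\delta_{(\sigma_j,\tau)}$ and using (5.1) and (5.3), we get
$$-nm\le-(n-1)a_\alpha.$$
Divide by $n$ and let $n\to\infty$. This gives $a_\alpha\le m$.

Now fix $\beta$ and $n$, and take $\sigma\in\varphi^{-1}(m)$. Take distinct $\tau_1,\dots,\tau_n$ that are mapped to $\varphi$ and have a common restriction to $\beta$. Evaluation at $\sum_j\delta_{(\sigma,\tau_j)}$ gives
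$$nm\le nu-(n-1)(u-b_\beta).$$
In the limit, $m\le b_\beta$. ∎

The next lemma is needed because $Z$ is not assumed to be a lattice.

**Lemma 5.3.** *Assume* (d) *of Theorem 5.2. Let $(z_\alpha)_{\alpha<\kappa}$ be a nondecreasing family in $P$ with upper bounds $u,b_1,b_2$. For every $\varepsilon>0$ there are $m\in Z$ and $d\in P$ with $\|d\|<\varepsilon$ such that*
$$0\le m\le u,\qquad m\le b_j+d\ \ (j=1,2),\qquad z_\alpha\le m+\tfrac23u+d\ \ (\alpha<\kappa).$$

*Proof.* Take $|I|>\max\{|Z|,\aleph_0\}$ and $\Omega=I^\kappa$. For $v=(t_1,t_2,y)\in\mathbb R^2\times c_{00}(\Omega)$, put
$$h_0(v)=(t_1+t_2+q(y))^+,\qquad h_j(v)=(-t_j)^+\quad(j=1,2),$$
$$\pi_\alpha(v)=\max\{-t_1,\ -t_2,\ -t_1-t_2,\ t_1^++t_2^++\tilde q_\alpha(y)\}.$$
The family $(\pi_\alpha)$ is a scale. Since $q\ge0$, its limit is
$$\pi(v)=\max\{(-t_1)^++(-t_2)^+,\ t_1^++t_2^++q(y)\}=h_0(v)+h_1(v)+h_2(v).$$
Let $\Phi$ be associated with $(\pi_\alpha)$ and $(z_\alpha)$, and set
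$$S(v)=h_0(v)u+h_1(v)b_1+h_2(v)b_2-\Phi(v).$$
The last term of (5.2) combines with the first three terms of $S$ to give
$$h_0(v)(u-z_{\alpha_n})+h_1(v)(b_1-z_{\alpha_n})+h_2(v)(b_2-z_{\alpha_n}).$$
Hence $S$ is sublinear. Moreover, $S(v)\le\|v\|_1(u+b_1+b_2)$.

On $F=\mathbb R^2\times\{0\}$ we have $\Phi=0$, so $S\ge0$ there. Apply (d) to $\phi=0$ on $F$. We obtain a linear $T\le S$ and $d\in P$ with $\|d\|<\varepsilon$ such that
$$\rho_1:=T(1,0,0),\qquad\rho_2:=T(0,1,0)$$
satisfy $\pm\rho_j\le d$. Let $m$ be a persistent value of $\sigma\mapsto T(0,0,\delta_\sigma)$, and take $\sigma$ with this value. Evaluating $T\le S$ at $(0,0,\pm\delta_\sigma)$, $(-1,0,\delta_\sigma)$ and $(0,-1,\delta_\sigma)$ gives
$$0\le m\le u,\qquad m-\rho_j\le b_j.$$

Fix $\alpha$ and $n$. Choose distinct $\sigma_1,\dots,\sigma_n$ with value $m$ and a common restriction to $\alpha$. At $v=(n/3,n/3,-\sum_k\delta_{\sigma_k})$, formula (5.3) gives
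$$h_1=h_2=0,\qquad h_0=\pi=\tfrac{2n}3,\qquad\pi_\alpha=1-\tfrac n3.$$
By (5.1),
$$\tfrac n3(\rho_1+\rho_2)-nm\le\tfrac{2n}3u-(n-1)z_\alpha.$$
Dividing by $n$ and passing to the limit, we obtain
$$z_\alpha\le m+\tfrac23u-\tfrac13(\rho_1+\rho_2)\le m+\tfrac23u+d.\qquad∎$$

### Proof of Theorem 5.2

[(a) ⇒ (b)] This is the classical argument (compare [17]). With $K$ as in (3.2), put
$$\tilde S(y)=\inf\{S(y+y')+v:(y',v)\in K\}.$$
The set is bounded below by $-S(-y)$, and $\tilde S$ is sublinear. Kantorovich's theorem [11] states that a finite-valued sublinear operator into a Dedekind complete vector lattice has a linear minorant. So there is a linear $T\le\tilde S$. Then $T\le S$ and $-Tg(x)\le f(x)-b$ for $x\in D$.

The implication (b) ⇒ (c) is immediate. The implication (c) ⇒ (d) follows as in the first paragraph of the proof of Theorem 5.1. For (d) ⇒ (e), take $F=\{0\}$.

[(d) ⇒ (a)] By Theorem 4.1, $Z$ has the interpolation property. By Lemma 5.2 and Zorn's lemma, every nonempty chain that is bounded above has a minimal upper bound. We show that every such chain has a supremum, by induction on its cardinality. Finite chains are trivial.

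Let $A=\{a_\alpha:\alpha<\kappa\}$ be such a chain of infinite cardinality $\kappa$, and assume the assertion for smaller chains. Let $b_1,b_2$ be upper bounds of $A$. It suffices to find an upper bound below both, since a minimal upper bound is then the least one.

We construct $m_k\in Z$ and $u_k\in P$ such that
$$m_k\le b_1,b_2,\qquad A\le m_k+u_k. \tag{5.4}$$
Start with $m_0=a_0$ and $u_0=b_1-a_0$. Given $m_k$ and $u_k$, choose recursively a nondecreasing family $(z_\alpha)_{\alpha<\kappa}$ in $P$ with
$$a_\alpha-m_k\le z_\alpha\le u_k,\ b_1-m_k,\ b_2-m_k.$$
To do so, note that at stage $\alpha$ the chain $\{0\}\cup\{z_\beta:\beta<\alpha\}$ has cardinality less than $\kappa$. It therefore has a supremum $s_\alpha$, which lies below the three upper bounds. Interpolate between $\{s_\alpha,a_\alpha-m_k\}$ and these bounds.

Apply Lemma 5.3 to this family and these bounds, with $u=u_k$ and $\varepsilon=2^{-k}$. With the resulting $m$ and $d$, put
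$$m_{k+1}=m_k+m-d,\qquad u_{k+1}=\tfrac23u_k+2d.$$
Then (5.4) holds for $k+1$, and
$$\|u_{k+1}\|\le\tfrac23\|u_k\|+2^{1-k},\qquad\|m_{k+1}-m_k\|\le M\|u_k\|+2^{-k}.$$
Thus $\sum\|u_k\|<\infty$ and $(m_k)$ converges. By (5.4), its limit is an upper bound of $A$ below $b_1$ and $b_2$. This completes the induction.

By symmetry, every nonempty chain that is bounded below has an infimum. Now let $A$ be any nonempty set that is bounded above, and let $U$ be its set of upper bounds. The infimum of each nonempty chain in $U$ belongs to $U$, so $U$ has a minimal element. If $U$ is directed downward, this element is $\sup A$.

A two-point set is bounded above because $P$ is generating, and its upper bounds are directed downward by interpolation. Hence $Z$ is a vector lattice. Consequently $U$ is directed downward for every $A$, and $Z$ is Dedekind complete.

[(e) ⇒ (a) when $Z$ is a vector lattice] Lemma 5.2 and Zorn's lemma again give a minimal upper bound for every nonempty chain that is bounded above. In a lattice, a minimal upper bound is a supremum. The last two paragraphs now apply. ∎

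**Remark 5.1.** If minorants are assumed for all finite-valued sublinear operators, Lemma 5.2 needs no topology, since its limits use only the Archimedean property. The same proof therefore shows that an Archimedean vector lattice is Dedekind complete if and only if every finite-valued sublinear operator from a real vector space into it has a linear minorant.

## REFERENCES

[1]. C.D. Aliprantis, R. Tourky, *Cones and Duality*, American Mathematical Society, Providence (2007).

[2]. T. Andô, On fundamental properties of a Banach space with a cone, *Pacific J. Math.*, 12, 1163–1169 (1962).

[3]. W.E. Bonnice, R.J. Silverman, The Hahn-Banach extension and the least upper bound properties are equivalent, *Proc. Amer. Math. Soc.*, 18, 843–849 (1967).

[4]. J.M. Borwein, Subgradients of convex operators, *Math. Operationsforsch. Statist. Ser. Optim.*, 15, 179–191 (1984).

[5]. N. Dinh, E. Ernst, M.A. López, M. Volle, An approximate Hahn-Banach theorem for positively homogeneous functions, *Optimization*, doi:10.1080/02331934.2013.864290.

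[6]. N. Dinh, M.A. Goberna, M.A. López, T.H. Mo, From the Farkas lemma to the Hahn-Banach theorem, *SIAM J. Optim.*, 24, 678–701 (2014).

[7]. N. Dinh, T.H. Mo, An approximate Hahn-Banach-Lagrange theorem (accepted 2016).

[8]. J. van Dobben de Bruyn, Almost all positive continuous linear functionals can be extended, arXiv:2009.11844 (2020).

[9]. J. van Dobben de Bruyn, Tensor products of convex cones, arXiv:2009.11843 (2020).

[10]. M.M. Fel'dman, On sufficient conditions for the existence of supporting operators to sublinear mappings, *Sibirsk. Mat. Zh.*, 16, 132–138 (1975).

[11]. A.G. Kusraev, S.S. Kutateladze, *Subdifferentials: Theory and Applications*, Kluwer, Dordrecht (1995).

[12]. Yu.E. Linke, Sublinear operators and Lindenstrauss spaces, *Dokl. Akad. Nauk SSSR*, 234 (1977).

[13]. Yu.E. Linke, Sublinear operators without subdifferentials, *Siberian Math. J.*, 32 (1991).

[14]. E. Michael, Continuous selections I, *Ann. of Math.*, 63, 361–382 (1956).

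[15]. I. Namioka, R.R. Phelps, Tensor products of compact convex sets, *Pacific J. Math.*, 31, 469–480 (1969).

[16]. R. Nehse, The Hahn-Banach property and equivalent conditions, *Comment. Math. Univ. Carolin.*, 19, 165–177 (1978).

[17]. S. Simons, The Hahn-Banach-Lagrange theorem, *Optimization*, 56, 149–169 (2007).

[18]. T.-O. To, The equivalence of the least upper bound property and the Hahn-Banach extension property in ordered linear spaces, *Proc. Amer. Math. Soc.*, 30, 287–295 (1971).
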